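# A phase transition in the sum-of-norms solution to the minimum-time control problem for large Gaussian linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum-time controls for discrete-time linear systems can be sought by minimizing a weighted sum of the Euclidean norms of the states. The known guarantees call for rapidly growing weights, while linear growth has been reported to work in practice. This paper determines the growth needed on a large random system. The state matrix has independent $\mathcal N(0,\sigma^2/n)$ entries, the input matrix has $m$ orthonormal columns, the inputs lie in a Euclidean ball, and the initial state is a given unit vector. We let $n\to\infty$ and $m/n\to\delta\in(0,1)$, with the horizon, weights and radius fixed and the origin reachable in bounded time. Outside a countable set of radii, the minimum time has a limit $N$ and its recovery has a sharp threshold. The weight must jump at time $N$ by a factor of at least $\sqrt{\delta(1-\delta)}/(\sigma\min\{\delta,N\delta-1\})$, and this bound is best possible for large balls. Geometric weights $\theta^t$, $\theta\ge1$, bring the state to the origin on long horizons if and only if $\sigma\theta>\sqrt{1/\delta-1}$. Linear weights miss the origin on every fixed horizon when $\sigma\le1$ and $\delta\le1/3$.

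## 1 Introduction

Steering a discrete-time linear system to rest in the fewest steps with bounded inputs is a classical problem [7, 10]. Bako, Chen and Lecoeuche [2] noticed that a time-optimal trajectory is a sparsest one, and proposed to compute it by minimizing the convex cost $\sum_t w(t)\|x(t)\|_2$. They proved that this relaxation is exact under a recursive growth condition on the weights, whose constant is defined through the minimizers themselves. They regarded the condition as conservative, stated that linearly increasing weights generally suffice, and illustrated this on a randomly generated multi-input system with inputs in a Euclidean ball.

Verschueren et al. [14] later obtained time-optimality from an $\ell_1$ cost with geometric weights of sufficiently large ratio. Zhang and Swevers [16] name the ill-conditioning caused by such weights as a limitation of the method. Recent exactness results in sparse control [3, 11] concern sparse inputs rather than sparse states. To our knowledge, neither a necessary growth rate nor a sharp threshold has been published for the relaxation of [2]. In compressed sensing, which inspired that relaxation, the corresponding question is answered by phase transitions for random matrices [8, 1].

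**Contributions.** We establish such a transition for systems with a Gaussian state matrix, an input matrix with orthonormal columns and a ball of admissible inputs. The dimension tends to infinity, the number of inputs is proportional to it, and the horizon is fixed.

We first show that the relaxation is governed by a deterministic cone program with a four-dimensional state (Theorem 1). From this program we obtain, for all but countably many radii at which the origin is reachable in bounded time, a critical weight for exact recovery and a closed-form lower bound on it (Theorem 2). The bound cannot be improved for large balls (Theorem 4). We also find the exact growth ratio below which the computed trajectory does not reach the origin at all (Theorem 3). Thus, in this model, the condition of [2] can be weakened to an explicit geometric one when the ball is large, but in general not to linear growth.

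The cone program has the form that Gaussian comparison [9, 13] would suggest if the state matrix were redrawn at every step. Here the same matrix acts at all times, so we argue differently. We embed primal and dual solutions in Voiculescu's operator model of a Gaussian matrix [15], and return to finite dimension by the conditioning technique of Bolthausen [5] and Bayati and Montanari [4].

**Outline.** Section 2 sets up the problem and collects preliminary facts. Section 3 contains the results and their proofs. Section 4 evaluates the thresholds in some examples, and Section 5 concludes.

## 2 The minimum-time control problem for a random system

Consider the system

$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,\qquad \|u(t)\|\le R, \tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $R>0$. All vector norms are Euclidean. Let $T^*$ be the least time at which an admissible input gives $x(t)=0$. For a horizon $T$ and positive weights, the relaxation of [2] is

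$$\min\ \sum_{t=1}^T w(t)\|x(t)\|\quad\text{subject to (1)}. \tag{2}$$

The following assumptions hold throughout.

- $A=\sigma G$, where $\sigma>0$ and $G$ has independent $\mathcal N(0,1/n)$ entries.
- $B$ and $x_0$ are deterministic, with $B^\top B=I_m$ and $\|x_0\|=1$.
- $n\to\infty$ and $m/n\to\delta\in(0,1)$, while $\sigma$, $R$, $T$ and $w$ are fixed.

We put $\beta=1-\delta$. The abbreviation *w.h.p.* means with probability tending to one. The letters $c,C$ denote positive constants independent of $n$.

**Problem 1.** *Find the weights for which, w.h.p., the minimizers of (2) reach the origin at time $T^*$, and those for which they reach it at all.*

It is convenient to rescale. Put $E=BB^\top$, $x_t=\sigma^{-t}x(t)$, $u_t=\sigma^{-t}Bu(t-1)$, $\omega_t=\sigma^tw(t)$ and $R_t=\sigma^{-t}R$. Then (2) becomes

$$V_n=\min\ J(u)=\sum_{t=1}^T\omega_t\|x_t\|\quad\text{subject to}\quad x_t=Gx_{t-1}+u_t,\ \ Eu_t=u_t,\ \ \|u_t\|\le R_t. \tag{3}$$

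We shall use (3) with arbitrary positive $\omega_t$ and $R_t$.

For $p_1,\dots,p_T\in\mathbb R^n$, put $p_{T+1}=0$ and $g_t=p_t-G^\top p_{t+1}$. Call $p$ dual feasible if $\|g_t\|\le\omega_t$ for all $t$, and let $D(p)=\langle p_1,Gx_0\rangle-\sum_tR_t\|Ep_t\|$. Summation by parts gives

$$\sum_{j\ge t}\langle g_j,x_j\rangle=\langle p_t,x_t\rangle+\sum_{j>t}\langle p_j,u_j\rangle, \tag{4}$$

and hence

$$J(u)-D(p)=\sum_t\big(\omega_t\|x_t\|-\langle g_t,x_t\rangle\big)+\sum_t\big(R_t\|Ep_t\|+\langle p_t,u_t\rangle\big). \tag{5}$$

For feasible $u$ and $p$, all terms on the right are nonnegative. The minimax theorem in the variables $(u,g)$ shows that $\max D=V_n$.

We also need a quantitative form of controllability.

**Lemma 1.** *Let $N$ be an integer with $N\delta>1$. W.h.p., $\|G\|\le3$ and every $z\in\mathbb R^n$ can be written as $\sum_{j=0}^{N-1}G^jEz_j$ with $\|z_j\|\le C\|z\|$. Consequently $\|z\|\le C\sum_{j=0}^{N-1}\|E(G^\top)^jz\|$ for all $z$.*

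*Proof.* Consider a $k\times l$ matrix with independent $\mathcal N(0,1/n)$ entries. With probability at least $1-2e^{-n\varepsilon^2/2}$, its $\min(k,l)$ singular values lie between $|\sqrt k-\sqrt l|/\sqrt n-\varepsilon$ and $(\sqrt k+\sqrt l)/\sqrt n+\varepsilon$ [6, Theorem II.13]. This bounds $\|G\|$.

Choose an irrational $\delta'\in(1/N,\delta)$ and a subspace $\mathcal K_1\subset\operatorname{im}E$ of dimension $m'=\lfloor\delta'n\rfloor$. Put $\mathcal K_0=\{0\}$ and $\mathcal K_{j+1}=\mathcal K_j+G\mathcal K_j$ for $j\ge1$. Reveal $G$ successively on these spaces. As long as $jm'<n$, the block of $G$ from $\mathcal K_j\cap\mathcal K_{j-1}^\perp$ to $\mathcal K_j^\perp$ is conditionally an $(n-jm')\times m'$ Gaussian matrix. Its range is $\mathcal K_{j+1}\cap\mathcal K_j^\perp$. Since $1-j\delta'\ne\delta'$, its singular values are w.h.p. at least $c$.

Every $z\in\mathcal K_{j+1}$ is therefore $z'+Gz''$ with $z',z''\in\mathcal K_j$ of norm at most $C\|z\|$. As $\mathcal K_N=\mathbb R^n$, induction gives the representation. Taking its inner product with $z$ gives the last claim. □

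## 3 The phase transition

### 3.1 Description of the approach

Write vectors of $\mathbb R^4$ as $X=(X^{10},X^{11},X^{20},X^{21})$, and let

$$e_1=(\sqrt\beta,\sqrt\delta,0,0),\qquad e_2=(0,0,\sqrt\beta,\sqrt\delta),\qquad F=\operatorname{diag}(0,1,0,1).$$

The *reduced problem* has variables $r_t\in\mathbb R$ and $X_t,U_t\in\mathbb R^4$ for $1\le t\le T$. With the notation

$$r_0=1,\qquad s_0=0,\qquad s_t=\langle e_2,X_t\rangle,\qquad Z_t=r_{t-1}e_1+U_t-X_t,$$

it reads

$$V=\min\sum_{t=1}^T\omega_tr_t\quad\text{subject to}\quad\|X_t\|\le r_t,\ \ \|Z_t\|\le s_{t-1},\ \ FU_t=U_t,\ \ \|U_t\|\le R_t. \tag{6}$$

Informally, $G$ sends a state of length $r_{t-1}$ to a fresh random vector of that length, represented by $r_{t-1}e_1$. By correlating the state with $G$, the controller gains a free displacement of size $s_{t-1}$.

The dual problem has variables $Y_t\in\mathbb R^4$ and $\pi_t\in\mathbb R$. With $Y_{T+1}=0$, $\pi_{T+1}=0$ and $a_t=\langle e_1,Y_t\rangle$, it is

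$$\max\ a_1-\sum_{t=1}^TR_t\|FY_t\|\quad\text{subject to}\quad\|Y_t\|\le\pi_t,\ \ \|Y_t+\pi_{t+1}e_2\|\le\omega_t+a_{t+1}. \tag{7}$$

Problem (6) has compact sublevel sets. Apart from the linear equation $Z_1=0$, its norm constraints hold strictly for $Z_t=0$, $U_t=(0,0,0,R_t/2)$ and $r_t=\|X_t\|+1$. Both optima are therefore attained and equal.

**Theorem 1.** *Let all $\omega_t$ and $R_t$ be positive, and let $1\le M\le T$.*

*(i) $V_n\to V$ in probability.*

*(ii) If no optimal solution of (6) has $r_M=0$, then w.h.p. every minimizer of (3) has $\|x_M\|\ge c$.*

*(iii) If (6) has an optimal solution with $r_M=0$ after $\omega_M$ is replaced by some smaller positive number, then w.h.p. every minimizer of (3) has $x_M=0$.*

Part (iii) asserts exact arrival in finite dimension. The proof needs two lemmas. The first describes the solutions of (6), and will also supply all the explicit bounds.

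**Lemma 2.** *Fix optimal solutions of (6) and (7). Let $N$ be the first index with $r_N=0$, or $N=T+1$ if there is none. Then $N\ge2$, and $r_t=0$ for $N\le t\le T$. Define*

$$K_t=1-\frac{\langle e_1,X_t\rangle}{r_{t-1}},\qquad k_t=\frac{\langle e_1,Z_{t+1}\rangle}{r_t}$$

*wherever these make sense, so that $k_0=0$.*

*(a) For $1\le t<N$ we have $0<K_t<1$ and $K_t\le k_{t-1}+\delta$, the latter with equality if $\|U_t\|<R_t$. Moreover*

$$\pi_t^2\ge\omega_t^2+(1-s_t^2/r_t^2)\,\pi_{t+1}^2 .$$

*(b) For $1\le t<\min(N,T)$ we have $s_t>0$, $\pi_{t+1}>0$, $s_t^2/r_t^2\le k_t$ and*

$$K_t-k_t=\frac{\omega_ts_t}{\pi_{t+1}r_t}.$$

*(c) Suppose $N\le T$. Then $N\delta>1$ and*

$$\omega_N\ge\sqrt\delta\,\pi_N,\qquad \pi_N>\frac{\sqrt\beta\,\omega_{N-1}}{\delta},\qquad \pi_N\ge\frac{\sqrt\beta\,\omega_{N-1}}{N\delta-1}. \tag{8}$$

*If $\|U_N\|<R_N$, then $k_{N-1}=\beta$. The numbers $\|FY_t\|$ are the same for all optimal solutions of (7).*

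*Proof.* Since $X_1=e_1+U_1\ne0$, we have $N\ge2$. Once $r_N=0$, continuing with zeros is feasible. Optimality then forces $r_t=0$, and hence $U_t=0$, for $t>N$.

Put $h_t=a_{t+1}r_t-\pi_{t+1}s_t$, so that $h_0=a_1$ and $h_T=0$. Expanding shows that $\omega_tr_t+R_t\|FY_t\|+h_t-h_{t-1}$ equals

$$\big[(\omega_t+a_{t+1})r_t-\langle Y_t+\pi_{t+1}e_2,X_t\rangle\big]+\big[\pi_ts_{t-1}-\langle Y_t,Z_t\rangle\big]+\big[R_t\|FY_t\|+\langle Y_t,U_t\rangle\big].$$

The brackets are nonnegative and their sum over $t$ is the duality gap, so all of them vanish. Thus $h_t\ge\sum_{j>t}\omega_jr_j$. The equality case of Cauchy–Schwarz gives

$$r_t(Y_t+\pi_{t+1}e_2)=(\omega_t+a_{t+1})X_t,\qquad \pi_tZ_t=s_{t-1}Y_t,\qquad FY_t=-\nu_tU_t, \tag{9}$$

where $\nu_t\ge0$, and $\nu_t=0$ if $\|U_t\|<R_t$. In particular $FY_t=0$ for $t>N$.

(a) Let $t<N$. From $h_{t-1}>0$ we get $a_t>0$, so $\pi_t>0$. From $h_t\ge0$ we get $a_{t+1}\ge0$. Put $P=(\omega_t+a_{t+1})/r_t>0$ and $v=s_{t-1}/\pi_t$. The vanishing of the first bracket also gives $\|X_t\|=r_t$.

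Solving (9) coordinate by coordinate yields

$$X_t^{ij}=(1-y_j)\,r_{t-1}e_1^{ij}+y_j\,\frac{\pi_{t+1}}{P}\,e_2^{ij}.$$

Here $y_0=vP/(1+vP)\in[0,1)$. The number $y_1\in(0,1]$ is given by the same expression with $v+1/\nu_t$ in place of $v$, and equals $1$ if $\nu_t=0$. Consequently

$$K_t=\beta y_0+\delta y_1\in(0,1),\qquad s_t=K_t\pi_{t+1}/P,\qquad a_t=P(1-K_t)r_{t-1}. \tag{10}$$

It follows that $k_{t-1}=vP(1-K_t)\ge vP\beta(1-y_0)=\beta y_0$, with equality if $y_1=1$. This proves the claims on $K_t$. Finally,

$$\pi_t^2\ge\|PX_t-\pi_{t+1}e_2\|^2=(\omega_t+h_t/r_t)^2+(1-s_t^2/r_t^2)\pi_{t+1}^2 .$$

(b) If $t+1<N$, we have seen that $\pi_{t+1}>0$. If $t+1=N$, then

$$s_{N-1}\ge\|r_{N-1}e_1+U_N\|\ge\sqrt\beta\,r_{N-1}>0. \tag{11}$$

In both cases (10) shows that $s_t$ and $\pi_{t+1}$ are both positive. By (9) and (10),

$$k_t=\frac{a_{t+1}s_t}{\pi_{t+1}r_t},\qquad K_t=\frac{(\omega_t+a_{t+1})s_t}{\pi_{t+1}r_t}.$$

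Subtraction gives the identity, and $h_t\ge0$ gives $k_t\ge s_t^2/r_t^2$.

(c) By (a) and (b), $K_{N-1}<1$ and $K_{N-1}\le(N-1)\delta$. By (b) and (11), $k_{N-1}\ge\beta$. Hence

$$0<\frac{\sqrt\beta\,\omega_{N-1}}{\pi_N}\le K_{N-1}-\beta .$$

This gives $N\delta>1$ and the last two inequalities of (8).

With $v=s_{N-1}/\pi_N>0$, equations (9) give $vY_N=r_{N-1}e_1+U_N$ and $U_N=-r_{N-1}Fe_1/(1+v\nu_N)$. So $Y_N\perp e_2$, and $k_{N-1}=\beta$ if $\nu_N=0$. The vanishing of the second bracket gives $\|Y_N\|=\pi_N$. Since $FY_{N+1}=0$, we have $a_{N+1}\le\sqrt\beta\,\pi_{N+1}$. Dual feasibility now yields

$$\sqrt\delta\,\pi_N+\sqrt\beta\,\pi_{N+1}\le\sqrt{\pi_N^2+\pi_{N+1}^2}\le\omega_N+\sqrt\beta\,\pi_{N+1},$$

which is the first inequality of (8).

Lastly, $K_t$ and $k_t$ depend only on the primal solution. By (b), that solution determines $\pi_2,\dots,\pi_N$. By (9), it then determines $Y_2,\dots,Y_N$ and $Y_1$. For $t>N$ we always have $FY_t=0$. □

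The second lemma is a version of Voiculescu's model [15], proved here in the form we need. Let $\mathcal H$ be the real Hilbert space whose orthonormal basis consists of the finite words in the four letters $10,11,20,21$, including the empty word $\varnothing$. Let $\mathcal H_0$ be the space of finite linear combinations of words. Let $S_{ij}$ be the isometry that prepends the letter $ij$, and put

$$L_i=\sqrt\beta\,S_{i0}+\sqrt\delta\,S_{i1},\qquad \mathcal G=L_1+L_2^* .$$

**Lemma 3.** *There are random linear maps $\phi:\mathcal H_0\to\mathbb R^n$ such that*

$$\phi(\varnothing)=x_0,\quad G\phi=\phi\mathcal G,\quad G^\top\phi=\phi\mathcal G^*,\quad E\phi S_{i0}=0,\quad E\phi S_{i1}=\phi S_{i1},$$

*and $\langle\phi f,\phi f'\rangle\to\langle f,f'\rangle$ in probability for all $f,f'\in\mathcal H_0$.*

*Proof.* Start with $\phi(\varnothing)=x_0$ and process the words $\alpha$ in order of nondecreasing length. For each one, form successively

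$$z_1=G\phi(\alpha)-\phi(L_2^*\alpha),\qquad z_2=G^\top\phi(\alpha)-\phi(L_1^*\alpha),$$

and set $\phi(S_{i0}\alpha)=(I-E)z_i/\sqrt\beta$ and $\phi(S_{i1}\alpha)=Ez_i/\sqrt\delta$. Then $\phi(L_i\alpha)=z_i$, and the algebraic identities follow.

We show by induction that the images of the words are asymptotically orthonormal. Consider the step forming $z_1$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the vectors to which $G$ and $G^\top$, respectively, have already been applied. Each of those vectors is a function of earlier products. Hence, conditionally on all products computed so far, $(I-\Pi')G(I-\Pi)$ has the law of $(I-\Pi')G'(I-\Pi)$, where $G'$ is an independent copy of $G$.

By induction $\Pi\phi(\alpha)\to0$ and $\|\phi(\alpha)\|\to1$. Since $\Pi'$ has bounded rank and $\|G\|\le3$ w.h.p.,

$$G\phi(\alpha)=\Pi'G\phi(\alpha)+\zeta+o(1),$$

where $\zeta\sim\mathcal N(0,I/n)$ is independent of the past and $o(1)$ tends to zero in norm, in probability.

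Let $\alpha'$ be a word to whose image $G^\top$ has been applied. It is no longer than $\alpha$, so

$$\langle\phi(\alpha'),G\phi(\alpha)\rangle=\langle\phi(L_2\alpha'+L_1^*\alpha'),\phi(\alpha)\rangle\to\langle\alpha',L_2^*\alpha\rangle .$$

These $\alpha'$ include all words shorter than $\alpha$. Therefore $\Pi'G\phi(\alpha)=\phi(L_2^*\alpha)+o(1)$, that is, $z_1=\zeta+o(1)$. The two new vectors are orthogonal, their norms tend to $1$, and their inner products with all earlier vectors tend to $0$. The step forming $z_2$ is the same with $G,G^\top$ and $L_1,L_2$ interchanged. □

*Proof of Theorem 1.* (i) Let $\Xi_t,H_t$, $1\le t\le T$, be vectors in the unit ball of $\mathbb R^4$, to be specified. For $\xi_t,\eta_t$ in the unit ball of $\mathcal H$, with $\xi_0=\varnothing$ and $\eta_{T+1}=0$, define $\iota_t:\mathbb R^4\to\mathcal H$ by

$$\iota_tX=\sum_{j=0,1}\big(X^{1j}S_{1j}\xi_{t-1}+X^{2j}S_{2j}\eta_{t+1}\big).$$

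The ranges of the $S_{ij}$ are orthogonal, so $\|\iota_tX\|\le\|X\|$. Also

$$\iota_te_1=L_1\xi_{t-1},\quad \iota_te_2=L_2\eta_{t+1},\quad L_1^*\iota_tX=\langle e_1,X\rangle\xi_{t-1},\quad L_2^*\iota_tX=\langle e_2,X\rangle\eta_{t+1}.$$

The map $(\xi_t,\eta_t)_t\mapsto(\iota_t\Xi_t,\iota_tH_t)_t$ is affine and weakly continuous, and it preserves the weakly compact product of unit balls. By the Markov–Kakutani theorem it has a fixed point. We may thus assume $\xi_t=\iota_t\Xi_t$ and $\eta_t=\iota_tH_t$.

Given a feasible point of (6), choose $\Xi_t,H_t$ so that $r_t\Xi_t=X_t$ and $s_{t-1}H_t=-Z_t$. Put $\bar x_t=r_t\xi_t$, which equals $\iota_tX_t$ for $t\ge1$. Then

$$\mathcal G\bar x_{t-1}=r_{t-1}L_1\xi_{t-1}+s_{t-1}\eta_t=\iota_t(r_{t-1}e_1-Z_t)=\bar x_t-\iota_tU_t .$$

The input $\iota_tU_t$ has norm at most $R_t$ and is supported on words beginning with $11$ or $21$. Truncate it to words of a large fixed length, multiply it by a factor slightly below $1$, and apply $\phi$. By Lemma 3, for every $\varepsilon>0$ there is w.h.p. an admissible input $\tilde u$ of (3) whose states satisfy

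$$\|\tilde x_t\|\le r_t+\varepsilon\qquad(1\le t\le T). \tag{12}$$

Hence $V_n\le V+\varepsilon$ w.h.p., for every $\varepsilon>0$.

Given an optimal solution of (7), choose instead $(\omega_t+a_{t+1})\Xi_t=Y_t+\pi_{t+1}e_2$ and $\pi_tH_t=-Y_t$. Put $\bar p_t=\iota_tY_t=-\pi_t\eta_t$ and $\bar p_{T+1}=0$. Then

$$\bar p_t-\mathcal G^*\bar p_{t+1}=\iota_t(Y_t+\pi_{t+1}e_2)-a_{t+1}\xi_t=\omega_t\xi_t,\qquad\langle\bar p_1,\mathcal G\varnothing\rangle=a_1 .$$

The vector $\bar p_t$ is orthogonal to $\varnothing$. Its part on words beginning with $11$ or $21$ is $\iota_tFY_t$, of norm at most $\|FY_t\|$. Shrinking slightly, truncating at a large length and applying $\phi$ gives w.h.p. a dual feasible $p$ with $D(p)\ge V-\varepsilon$. This proves (i).

(ii) Let $V^+$ and $V_n^+$ be the values obtained when $\omega_M$ is increased by $1$. The hypothesis and attainment in (6) imply $V^+>V$. Every minimizer of (3) satisfies $\|x_M\|\ge V_n^+-V_n$, and (i) applies.

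(iii) Let $\omega'$ be the modified weights. The given solution is also optimal for $\omega$, with the same value $V$. Let $N\le M$ be its first zero. By Lemma 2(c), $N\delta>1$ and the Lagrange multiplier $\mu_t=\|FY_t\|$ of the constraint $\|U_t\|\le R_t$ is unique. The subgradients of the value of a convex program are the negatives of its multipliers [12, Theorem 29.1]. Thus $V$ is differentiable in $R_t$, with derivative $-\mu_t$.

Suppose the conclusion fails. By a diagonal argument we can select a deterministic sequence of realizations, with $n\to\infty$, along which:

- some minimizer $(x,u)$ has $x_M\ne0$;
- the bounds of Lemma 1 hold, and (12) holds with $\varepsilon\to0$;
- $V_n$ converges to its limit in (i) for $\omega$, for $\omega'$, and for $\omega$ after any small rational change of one radius.

Let $p,p'$ be optimal dual solutions of (3) for $\omega,\omega'$, with associated vectors $g_t,g_t'$, and put $d=p-p'$. Both are bounded and dual feasible for $\omega$, and both $D(p)$ and $D(p')$ tend to $V$.

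*Step 1: the two duals agree before time $N$.* If $R_t$ is replaced by $R_t+\varepsilon$, weak duality bounds the value of (3) below by $D(p)-\varepsilon\|Ep_t\|$. Let $n\to\infty$, and then let $\varepsilon\to0$ from either side. We obtain $\|Ep_t\|\to\mu_t$, and likewise $\|Ep'_t\|\to\mu_t$.

From (12) and $J(\tilde u)\ge V_n$ we get $J(\tilde u)\to V$ and $\|\tilde x_t\|\to r_t$. Every term of (5) for the pair $(\tilde u,p)$ therefore tends to zero. We use the elementary inequality

$$\|z-be\|^2\le2b\,(b-\langle z,e\rangle)\qquad(\|z\|\le b,\ \|e\|\le1). \tag{13}$$

It gives $g_t-\omega_t\tilde x_t/\|\tilde x_t\|\to0$ for $t<N$, and $Ep_t+\mu_t\tilde u_t/R_t\to0$ for all $t$. The same holds for $p'$. Hence

$$g_t-g_t'\to0\quad(t<N),\qquad Ed_t\to0\quad(1\le t\le T).$$

*Step 2: the agreement propagates to time $M$.* Let $N\le t\le M$, and assume $g_j-g'_j\to0$ for all $j<t$. Then $(G^\top)^jd_t-d_{t-j}\to0$ for $0\le j<N$. So $E(G^\top)^jd_t\to0$ for these $j$, and Lemma 1 gives $d_t\to0$.

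All terms of (5) vanish for the pair $(u,p)$, so (4) gives $\sum_{j\ge t}\omega_j\|x_j\|\le\langle p_t,x_t\rangle$. Thus $\|x_j\|$ and $\|u_j\|$ are at most $C\|x_t\|$ for $j>t$. In particular $x_t\ne0$, since $x_M\ne0$. Subtracting the identities (4) for $p$ and $p'$ yields

$$\sum_{j\ge t}\big(\omega_j\|x_j\|-\langle g_j',x_j\rangle\big)=\langle d_t,x_t\rangle+\sum_{j>t}\langle Ed_j,u_j\rangle=o(\|x_t\|).$$

The terms on the left are nonnegative, and $g_t=\omega_tx_t/\|x_t\|$. By (13), $g_t-g_t'\to0$.

By induction $g_M-g_M'\to0$. This is impossible, because $\|g_M\|=\omega_M>\omega_M'\ge\|g_M'\|$. □

### 3.2 A lower bound on the weights

We return to $\omega_t=\sigma^tw(t)$ and $R_t=\sigma^{-t}R$. Let $N^*$ be the least $N$ for which the constraints of (6), with horizon $N$, can be met with $r_N=0$. Put $N^*=\infty$ if there is none. This number depends only on $(\sigma,\delta,R)$ and is nonincreasing in $R$.

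Call $R$ *regular* if $N^*$ is finite and takes the same value for some smaller radius. Among the radii with $N^*<\infty$, at most countably many are not regular. Define

$$\Theta=\sqrt{\frac{1-\delta}{\delta}},\qquad \Theta_N=\frac{\sqrt{\delta(1-\delta)}}{\min\{\delta,\ N\delta-1\}}\quad(N>1/\delta).$$

**Theorem 2.** *Let $R$ be regular, $N=N^*$ and $T\ge N$. Then $T^*=N$ w.h.p. Fix all the weights except $w(N)$. There is a finite number $w_c$ with the following properties.*

*(i) If $w(N)>w_c$, then w.h.p. every minimizer of (2) is time-optimal.*

*(ii) If $w(N)<w_c$, then w.h.p. no minimizer of (2) is time-optimal.*

*(iii) Whatever the horizon and the other weights,*

$$\sigma\,w_c\ \ge\ \Theta_N\,w(N-1). \tag{14}$$

We first identify the limit of the minimum time.

**Lemma 4.** *We have $N^*>1/\delta$, and $T^*>M$ w.h.p. for each integer $M<N^*$. If $R$ is regular, then for some $R'<R$ the origin is w.h.p. reachable at time $N^*$ with inputs of norm at most $R'$. All sufficiently large $R$ are regular, with $N^*=\lfloor1/\delta\rfloor+1$.*

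*Proof.* Take a feasible point of (6) with first zero at $N$, and let $1\le t<N$. The planar vector $z=(X_t^{10},X_t^{20})$ is within $s_{t-1}$ of $(\sqrt\beta\,r_{t-1},0)$. Taking the determinant of these two vectors gives $\sqrt\beta\,r_{t-1}|X_t^{20}|\le s_{t-1}\|z\|$. Since $s_t=\sqrt\beta X_t^{20}+\sqrt\delta X_t^{21}$, Cauchy–Schwarz gives

$$s_t^2/r_t^2\le s_{t-1}^2/r_{t-1}^2+\delta .$$

The inequality is strict for $t=1$, since $X_1^{10}\ne0$. Inequality (11) uses only feasibility, so $\beta<(N-1)\delta$. That is, $N\delta>1$.

Let $1\le M<N^*$, and take horizon $M$ with $\omega_1=\dots=\omega_{M-1}=1$. Then $V\to\infty$ as $\omega_M\to\infty$, since otherwise compactness would give a feasible point with $r_M=0$. On the event that $T^*\le M$ and $\|G\|\le3$, the value $V_n$ is bounded independently of $\omega_M$ and $n$. By Theorem 1(i), the probability of this event tends to zero.

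If $R$ is regular, apply (12) with a smaller radius and $r_{N^*}=0$. Lemma 1 cancels the remaining terminal error at the price of changing the inputs by at most $C\varepsilon$. This gives the third claim.

Finally, for large $R$, Lemma 1 gives $T^*\le\lfloor1/\delta\rfloor+1$ w.h.p. The first two claims then identify $N^*$. □

*Proof of Theorem 2.* Lemma 4 gives $T^*=N$ w.h.p. Let $w_c$ be the infimum of the values $w(N)$ for which (6) has an optimal solution with $r_N=0$. Parts (i) and (ii) follow from Theorem 1. Any such solution has its first zero at $N$, so (8) gives $\omega_N\ge\Theta_N\omega_{N-1}$. This proves (14).

It remains to show that $w_c<\infty$. By Lemmas 4 and 1, w.h.p. the values of $x_N$ attainable in (3) include a ball of radius $c$ about the origin. Given an admissible input with $x_N\ne0$, take another that ends at $-c\,x_N/\|x_N\|$. Form their convex combination with coefficient $\|x_N\|/(c+\|x_N\|)$ on the second, and continue with zero inputs.

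The new trajectory vanishes from time $N$ on. Its cost before time $N$ is larger by at most $C\|x_N\|$, with $C$ independent of $\omega_N$. For $\omega_N>C$, all minimizers therefore have $x_N=0$ w.h.p. By Theorem 1(ii), problem (6) then has an optimal solution with $r_N=0$. □

A notable feature of (14) is that the weights after time $N$ do not appear in it. No penalty on later states can make up for too small a jump at the minimum time itself.

### 3.3 Sharpness of the bounds

The next theorem locates the growth rate at which the relaxation begins to produce zero states. Its threshold does not depend on the radius.

**Theorem 3.** *(i) Let $M\le T$, and suppose that $\sigma w(t)\le\Theta\,w(t-1)$ for all integers $t$ with $1/\delta<t\le M$. Then w.h.p. every minimizer of (2) has $\|x(t)\|\ge c$ for all $t\le M$.*

*(ii) Let $N^*<\infty$ and $\rho>\Theta$. Suppose that $\inf_{t\ge1}w(t)>0$ and $\sigma w(t)\ge\rho\,w(t-1)$ for all $t\ge2$. Then there is $M$ such that, for every $T\ge M$, w.h.p. every minimizer of (2) has $x(M)=0$.*

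*In particular, if $N^*<\infty$ and $w(t)=\theta^t$ with $\theta\ge1$, the minimizers reach the origin w.h.p. on all long horizons if and only if $\sigma\theta>\Theta$.*

We first record a consequence of Lemma 2, in its notation. If $1\le t<\min(N,T)$ and $\|U_{t+1}\|<R_{t+1}$, then (a) or (c) gives $k_t\le\beta$. Hence $s_t^2/r_t^2\le\beta$, and

$$K_t-k_t\le\frac{\sqrt\beta\,\omega_t}{\pi_{t+1}},\qquad \pi_t^2\ge\omega_t^2+\delta\,\pi_{t+1}^2 . \tag{15}$$

**Lemma 5.** *For each $\rho>\Theta$ there is an integer $\Lambda=\Lambda(\rho,\delta)$ with the following property. Let $t_0\ge1$ and $t_1=t_0+\Lambda\le T$. If $\omega_t\ge\rho\,\omega_{t-1}$ for $t_0<t\le t_1$, and an optimal solution of (6) has $\|U_t\|<R_t$ for these $t$, then $r_{t_1}=0$.*

*Proof.* Suppose $r_{t_1}>0$. By Lemma 2(a), $\pi_{t_1}\ge\omega_{t_1}$. Iterating (15) gives, for $t_0\le t<t_1$,

$$K_t-k_t\le\lambda_{t_1-t},\qquad\text{where}\quad\lambda_i=\sqrt\beta\,\Big(\sum_{j=1}^i\delta^{j-1}\rho^{2j}\Big)^{-1/2}.$$

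Since $K_{t+1}=k_t+\delta$ in this range,

$$1>K_{t_1}-K_{t_0}\ge\sum_{i=1}^{\Lambda}(\delta-\lambda_i).$$

Now $\sum_{j\ge1}\delta^{j-1}\Theta^{2j}=\beta/\delta^2$. As $\rho>\Theta$, the numbers $\lambda_i$ decrease to a limit smaller than $\delta$. The last inequality is therefore false for large $\Lambda$. □

*Proof of Theorem 3.* (i) If an optimal solution of (6) had its first zero at $N\le M$, Lemma 2(c) would give $N>1/\delta$ and $\omega_N>\Theta\omega_{N-1}$. This is excluded, so Theorem 1(ii) applies at each time up to $M$.

(ii) Fix $\rho'\in(\Theta,\rho)$. For an integer $M$ to be chosen, multiply $w(M)$ by $\rho'/\rho$. The new weights satisfy $\omega_t\ge\rho'\omega_{t-1}$, and the new $w(t)$ are bounded below independently of $M$.

Since $N^*<\infty$, the value of (6) is bounded independently of $M$ and $T$. The same is then true of $\sum_t\sigma^tr_t$ at an optimal solution. Feasibility gives

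$$\|U_t\|\le r_t+2r_{t-1}. \tag{16}$$

Consequently the equality $\sigma^t\|U_t\|=R$ holds for at most $q$ indices, with $q$ independent of $M$ and $T$.

Take $M=1+(q+1)\Lambda$, with $\Lambda=\Lambda(\rho',\delta)$, and split $\{2,\dots,M\}$ into $q+1$ consecutive blocks of length $\Lambda$. One block contains no saturated input. Lemma 5 gives a zero at the end of that block, so $r_M=0$. Theorem 1(iii) now applies to the original weights. □

The last theorem gives an explicit sufficient condition of the same recursive shape as the one in [2].

**Theorem 4.** *Let $M>1/\delta$ be an integer, $\rho>\Theta$ and $T\ge M+\Lambda(\rho,\delta)$. Suppose that $\sigma w(t)\ge\rho\,w(t-1)$ for $M<t\le T$, and that*

$$\sigma\,w(M)>\frac{\sqrt{\delta(1-\delta)}}{M\delta-1}\ \sum_{t=1}^{M-1}\frac{w(t)}{(\sigma\sqrt\delta)^{M-1-t}} . \tag{17}$$

*Then for every sufficiently large $R$, w.h.p. every minimizer of (2) has $x(M)=0$. For $M=\lfloor1/\delta\rfloor+1$, these minimizers are time-optimal.*

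*Proof.* Lower $w(M)$ slightly, preserving the hypotheses. By Theorem 1(iii), it suffices to show that an optimal solution of (6) then has $r_M=0$. The value $V$ is nonincreasing in $R$, so (16) shows that no input is saturated once $R$ is large.

By Lemma 5, the solution has a first zero $N\le T$. Suppose $N>M$. By (8) and (15),

$$\pi_{N-1}^2\ge(1+\beta/\delta)\,\omega_{N-1}^2=\omega_{N-1}^2/\delta .$$

If $M\le t<N-1$ and $\pi_{t+1}^2\ge\omega_{t+1}^2/\delta$, then (15) gives $\pi_t^2\ge\omega_t^2+\omega_{t+1}^2\ge\omega_t^2/\delta$. Hence $\pi_M\ge\omega_M/\sqrt\delta$.

For $1\le t<M$, (15) also gives $\pi_{t+1}\ge\delta^{(M-1-t)/2}\pi_M$. Since $K_1=\delta$ and $K_{t+1}=k_t+\delta$, we obtain

$$1>K_M=M\delta-\sum_{t=1}^{M-1}(K_t-k_t)\ge M\delta-\frac{\sqrt{\beta\delta}}{\omega_M}\sum_{t=1}^{M-1}\delta^{-(M-1-t)/2}\,\omega_t .$$

This contradicts (17). The last assertion follows from Lemma 4. □

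For $M=\lfloor1/\delta\rfloor+1$, the coefficient in (17) is $\Theta_M$, and the last term of the sum is exactly the lower bound (14). The other terms can be made arbitrarily small by choosing the earlier weights small. The constant in (14) is therefore best possible for large balls. When $\delta>1/2$, the sum has a single term and the two conditions coincide.

**Remark 1.** *For $w(t)=\theta^t$, the sum in (17) is geometric. With $T$ and then $R$ large, $\sigma\theta\ge\Theta_{N^*}+\delta^{-1/2}$ gives time-optimality, while $\sigma\theta<\Theta_{N^*}$ excludes it. Taking $M=N^*+1$ shows that $\sigma\theta\ge\Theta+\delta^{-1/2}$ gives arrival at most one step late. As $\delta$ decreases to $1/N$ with $N\ge2$, the constant $\Theta_N$ diverges while $\Theta+\delta^{-1/2}$ stays bounded. Gaining the last step can thus require an arbitrarily large ratio.*

## 4 Numerical values

The values in this section are evaluations of the formulas above. No simulation is involved.

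### 4.1 Geometric weights

For $w(t)=\theta^t$, the table lists the thresholds on $\sigma\theta$. The arrival threshold $\Theta$ applies to every radius with $N^*<\infty$. The other columns refer to large balls, and sufficiency requires a long horizon.

| $\delta$ | $N^*$ | Arrival threshold $\Theta$ | Necessary for exactness, $\Theta_{N^*}$ | Sufficient for exactness, $\Theta_{N^*}+\delta^{-1/2}$ |
|---|---|---|---|---|
| 2/3 | 2 | 0.71 | 1.41 | 2.64 |
| 0.40 | 3 | 1.22 | 2.45 | 4.03 |
| 0.26 | 4 | 1.69 | 10.97 | 12.93 |
| 0.10 | 11 | 3.00 | 3.00 | 6.16 |

In the first row, Theorem 4 shows that any $\sigma\theta>\sqrt2$ already suffices.

### 4.2 Linear weights

Take $w(t)=t$, as in [2]. If $\delta\le1/3$, every integer $t>1/\delta$ satisfies $t/(t-1)\le4/3<\sqrt2\le\Theta$. For $\sigma\le1$, Theorem 3(i) then applies with $M=T$. For every radius and every fixed horizon, w.h.p. the computed trajectory contains no zero state. At $\delta=1/3$ and for a large ball, this happens although the minimum time is four steps.

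The random example of [2] has two inputs for three states. At this proportion $\delta=2/3$, we have $\Theta=1/\sqrt2$ and $\Theta_2=\sqrt2$, while $w(2)/w(1)=2$. By Theorems 2 and 4, for a long horizon and a large ball, linear weights are w.h.p. exact if $\sigma>1/\sqrt2$ and w.h.p. inexact if $\sigma<1/\sqrt2$.

## 5 Conclusion

For large Gaussian systems with orthonormal input directions and inputs in a Euclidean ball, the sum-of-norms relaxation of the minimum-time problem has a phase transition governed by a four-dimensional cone program. Reaching the origin within a fixed horizon requires a weight ratio above $\sqrt{1/\delta-1}/\sigma$ at some instant. For regular radii, reaching it in the minimum time $N$ requires a ratio of at least $\Theta_N/\sigma$ at that time. The first constant is sharp whenever $N^*<\infty$, and the second is sharp for large balls.

The analysis assumes a number of inputs proportional to the dimension. It would be interesting to treat a fixed number of inputs, where the minimum time grows with the dimension, as well as box constraints and non-Gaussian state matrices.
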